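# Beyond the Pitchfork: Global Stability, a Second Bifurcation, and the Exact Threshold for Oversmoothing

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Graph Neural Networks (GNNs) tend to give every node the same representation. Turan et al. (2026) showed that, for odd activations such as sine and tanh, the zero state loses stability at a critical weight scale. Their theorem concerns small features and weights just above that scale. We decide whether a wide GNN with Gaussian weights oversmooths at *every* weight variance, for almost every input, on every connected non-bipartite graph. Under mean aggregation, the Dirichlet energy tends to zero if and only if $\lambda^2\chi\le1$. Here $\lambda$ is the second largest eigenvalue modulus of the graph and $\chi$ is an explicit gain. This threshold lies strictly beyond the first bifurcation. When the critical graph mode is simple, crossing it creates a pattern with square-root amplitude that attracts almost every input. We also classify the symmetric normalization, where the first bifurcation produces only cubic energy. The main tool is a global Lyapunov function for the covariance dynamics.

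## 1 Introduction

Message passing averages over neighborhoods, and many rounds of averaging can erase the differences between nodes. This is *oversmoothing* (Li et al., 2018; Oono & Suzuki, 2020). Contraction arguments prove that it occurs for small weights, but say nothing about large ones.

Turan et al. (2026) study the layer $X\mapsto\phi(AXW)$ as contraction is lost. Their main result (Theorems 3.2 and 5.1 there) describes a pitchfork bifurcation along the top eigenvector of $A$. For random weights of large width $d$, it gives the critical variance $1/(d\,\phi'(0)^2)$. The result is local in both the input and the weights. It also does not yet separate the nodes. The top eigenvalue of a normalized adjacency matrix is $\lambda_k=1$, so the factor $1-\lambda_k$ in their Dirichlet energy formula vanishes.

We replace this local picture by a global one, in the wide regime of their initialization rule. The activations we cover include sine, tanh, erf and arctan.

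- **Exact threshold.** We give a necessary and sufficient condition for oversmoothing, including the critical case, with the exact decay rate below the threshold and a uniform energy bound above it (Theorem 3.1).
- **A second bifurcation.** The pattern that separates nodes appears along the slowest non-constant mode, obeys a square-root law, and attracts all generic inputs (Theorem 4.1).
- **Consequences for practical architectures.** We make the first bifurcation global and find the true order of its energy (Theorem 5.1). We also derive a graph-dependent initialization threshold (Corollary 5.2) and treat finite width up to exponential depth (Corollary 5.3).

Thus escaping zero and escaping oversmoothing are separate transitions, and both can be located exactly.

## 2 Related Work

**Contraction and local stability.** Oono & Suzuki (2020) prove oversmoothing when the weight norm times $\lambda$ is below one. In our notation, the analogous Lipschitz argument requires $\alpha\sigma\lambda<1$, which is not sharp. Zhu et al. (2026) linearize around synchronized states, following the master stability method of Pecora & Carroll (1998). For scalar sigmoidal networks in continuous time, Fontan & Altafini (2018) relate the appearance of additional equilibria to the second eigenvalue.

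**Wide random networks.** The quantities $q$ and $\chi$ below come from mean-field signal propagation (Poole et al., 2016; Schoenholz et al., 2017). On graphs, Niu et al. (2023) study the depth limit for ReLU. Wang et al. (2025) prove extinction for tanh at $\sigma\le1$, so our extinction statements are included only for completeness.

The closest work is Epping et al. (2024), who discovered the non-oversmoothing phase and proposed to locate it by linear instability of the constant covariance. They assume convergence to an equilibrium, treat complete graphs analytically, and handle general graphs numerically. Theorem 3.1 proves that their criterion is globally exact. To our knowledge, neither collapse up to that threshold nor persistence beyond it had been proved.

**Borrowed tools.** The arcsine kernel is due to Williams (1997). The Gaussian mixture representation of $\operatorname{sech}^2$ goes back to Andrews & Mallows (1974). Our potential uses Volterra's function $x-1-\log x$, and our passage from instability to persistence follows the pattern of uniform persistence theory (Hofbauer & So, 1989).

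## 3 A Global Perspective on Oversmoothing

### 3.1 Wide GNNs as a Dynamical System

**Graph.** Let $B$ be the weight matrix of a connected, non-bipartite, undirected graph on $N$ nodes, with self-loops allowed, and let $D$ be its degree matrix. Unless stated otherwise we use mean aggregation, $A=D^{-1}B$, with stationary law $\pi$ and $\Pi=\operatorname{diag}(\pi)$. This includes the operator of Epping et al., and the symmetric normalization of a regular graph. The matrix $A$ is self-adjoint on $L^2(\pi)$. Let $\lambda<1$ be the largest modulus of its eigenvalues other than $1$. We exclude the trivial case $\lambda=0$.

**Activation.** Call $\phi$ *admissible* if $\phi=\sin$, or if $\phi$ is odd and
$$\phi'(z)=\int_0^\infty e^{-sz^2/2}\,\nu(ds)$$
for a nonzero positive measure $\nu$ on $(0,\infty)$ with all moments finite. This covers erf and arctan. It covers tanh because
$$\operatorname{sech}^2z=\prod_{j\ge1}\Big(1+\frac{4z^2}{(2j-1)^2\pi^2}\Big)^{-2}$$
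is the Laplace transform, at $z^2/2$, of a sum of independent Gamma variables. Put $\alpha=\phi'(0)=\sup|\phi'|$ and $\gamma=-\phi'''(0)>0$.

**Network.** Consider
$$H^{(\ell+1)}=AX^{(\ell)}W^{(\ell)}+\mathbf 1b^{(\ell)\top},\qquad X^{(\ell+1)}=\phi(H^{(\ell+1)}).$$
The $d\times d$ weights have i.i.d. $\mathcal N(0,\sigma^2/d)$ entries, and the biases have i.i.d. $\mathcal N(0,\beta)$ entries, with $\sigma>0$ and $\beta\ge0$. They may be shared across layers, as in Turan et al., or independent. The input $Z\in\mathbb R^{N\times p}$ is embedded as $X^{(0)}=ZE$, with $E$ an independent standard Gaussian $p\times d$ matrix.

For $K\succeq0$ and $h\sim\mathcal N(0,K)$, define
$$C(K)=\mathbb E\,\phi(h)\phi(h)^\top,\qquad \Gamma(K)=\beta\mathbf 1\mathbf 1^\top+\sigma^2C(K),\qquad F(K)=A\,\Gamma(K)A^\top .$$
The master theorem of Yang (2019, Theorem 5.4) permits weight sharing and gives the following. For each $\ell\ge1$, almost surely as $d\to\infty$, we have $H^{(\ell)}H^{(\ell)\top}/d\to K_\ell$ and $X^{(\ell)}X^{(\ell)\top}/d\to C(K_\ell)$, where
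$$K_1=A(\beta\mathbf 1\mathbf 1^\top+\sigma^2ZZ^\top)A^\top,\qquad K_{\ell+1}=F(K_\ell).$$
The Dirichlet energy per channel therefore converges to
$$\mathcal E_\ell=\operatorname{tr}\big(\Pi(I-A)\,C(K_\ell)\big).$$

Call $Z$ *generic* if the rows of $AZ$ satisfy $(AZ)_i\ne-(AZ)_j$ for all $i,j$, and $(AZ)_i\ne(AZ)_j$ whenever rows $i$ and $j$ of $A$ differ. For every $p\ge1$, this excludes only finitely many proper subspaces. Some exclusion is needed, since a constant input stays constant.

### 3.2 The Phase Diagram

With $\mathsf z\sim\mathcal N(0,1)$, let $G(t)=\beta+\sigma^2\mathbb E\phi(\sqrt t\,\mathsf z)^2$, and let $q$ be the largest fixed point of $G$. It is positive exactly when $\beta>0$ or $\alpha\sigma>1$. Set
$$K^\star=q\,\mathbf 1\mathbf 1^\top,\qquad \chi=\sigma^2\,\mathbb E\phi'(\sqrt q\,\mathsf z)^2,\qquad \mu=\lambda^2\chi-1 .$$

**Theorem 3.1 (Global phase diagram).** *Let $\phi$ be admissible and $Z$ generic. For all $\sigma>0$ and $\beta\ge0$,*
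$$\mathcal E_\ell\to0\quad\Longleftrightarrow\quad\lambda^2\chi\le1 .$$
*More precisely:*

1. **(Extinction)** *If $q=0$, then $\mu<0$ and $K_\ell\to0$.*
2. **(Oversmoothing)** *If $q>0$ and $\mu\le0$, then $K_\ell\to K^\star$ and $\mathcal E_\ell^{1/\ell}\to\lambda^2\chi$.*
3. **(Persistence)** *If $\mu>0$, then $\liminf_\ell\mathcal E_\ell\ge\delta$, where $\delta>0$ does not depend on $Z$.*

The proof is in Appendix A.6.

### 3.3 A Global Effective Potential

Linearization alone cannot give this theorem. Averaging dissimilar features lowers their variance, which raises the gain of $\phi$. This feedback could in principle sustain a pattern while $K^\star$ is still locally stable. The following potential rules that out.

Write $\langle\cdot\rangle$ for the average over $(i,j)\sim\pi\otimes\pi$, and put $S(x)=x-1-\log x\ge0$. Define
$$V(K)=\big\langle\tfrac12(K_{ii}+K_{jj})-K_{ij}\big\rangle,\qquad \mathcal L(K)=\chi V(K)+q\,\big\langle S(K_{ij}/q)\big\rangle .$$
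Since $V(K)=\mathbb E\operatorname{Var}_\pi(h)$, the spectral theorem and the Lipschitz bound on $\phi$ give
$$V(F(K))\le\lambda^2V(\Gamma(K)),\qquad \frac{1-\lambda}{\sigma^2}V(K_{\ell+1})\le\mathcal E_\ell\le2\alpha^2V(K_\ell).\tag{1}$$

**Proposition 3.2 (Dissipation).** *Let $q>0$. There is $c>0$, independent of the graph, such that every $K\succeq0$ with entries in $(0,q]$ satisfies*
$$\mathcal L(F(K))\le\mathcal L(K)-c\,\big\langle(q-K_{ij})^2\big\rangle+\big[\chi V(F(K))-V(\Gamma(K))\big].$$

The proof is in Appendix A.3. By (1), the bracket is at most $\mu V(\Gamma(K))$. So $\mathcal L$ decreases throughout the range $\mu\le0$.

## 4 A Second Bifurcation Selects the Topological Mode

**Theorem 4.1 (Globally attracting pattern).** *Fix an admissible $\phi$ and $\beta\ge0$, and suppose $\mu=0$ at $\sigma=\sigma_0$. Assume $\lambda^2$ is a simple eigenvalue of $A^2$, and let $Av=\lambda_*v$ with $|\lambda_*|=\lambda$ and $\|v\|_\pi=1$. There is $g>0$ such that, for $\sigma$ near $\sigma_0$ with $\mu>0$:*

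1. **(Global stability)** *$F$ has an exponentially stable fixed point $K^\dagger$, and $K_\ell\to K^\dagger$ for every generic input.*
2. **(Shape and scaling)** *If $h\sim\mathcal N(0,K^\dagger)$, the centered signal $h-(\pi^\top h)\mathbf 1$ has covariance $(\mu/g)\,vv^\top+o(\mu)$.*
3. **(Dirichlet energy)** $\displaystyle\lim_\ell\mathcal E_\ell=\frac{1-\lambda_*}{\lambda^2\sigma_0^2\,g}\,\mu+o(\mu)$.

The proof, with a formula for $g$, is in Appendix A.7. The pattern has root-mean-square amplitude asymptotic to $\sqrt{\mu/g}$, and its energy is linear in $\mu$. These are the two scaling laws proposed by Turan et al., now along a mode that distinguishes nodes.

## 5 Consequences for Practical GNN Architectures

### 5.1 Symmetric Normalization

Here $A=D^{-1/2}BD^{-1/2}$ and $\beta=0$, as in Turan et al., and we take $\Pi=I/N$ in $\mathcal E_\ell$. Let $u$ be the positive unit eigenvector of $A$. Put $\kappa=\sum_iu_i^4$ and $\mu_1=\alpha^2\sigma^2-1$.

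**Theorem 5.1 (The first bifurcation, globally).** *Let $\phi$ be admissible and $Z$ generic.*

1. **(Classification)** *$\mathcal E_\ell\to0$ if and only if either $\mu_1\le0$, or the graph is regular and $\lambda^2\chi\le1$.*
2. **(Global stability)** *There is $\varepsilon>0$, independent of $Z$, such that for $0<\mu_1<\varepsilon$ all generic orbits converge to one exponentially stable fixed point, equal to $\frac{\alpha\mu_1}{\gamma\kappa}uu^\top+o(\mu_1)$.*
3. **(Cubic energy)** *Its energy is $0$ on regular graphs and $\Theta(\mu_1^3)$ on all other graphs.*

The proof is in Appendix A.7. The energy at the first bifurcation thus comes from unequal degrees. It is smaller than the squared feature norm by a factor of order $\mu_1^2$.

### 5.2 A Threshold-Aware Initialization

We return to mean aggregation.

**Corollary 5.2 (Critical variance).** *Let $\beta=0$ and $\phi\in\{\sin,\tanh,\operatorname{erf}\}$. There is a unique $\sigma_c>1/\alpha$ such that generic inputs oversmooth exactly when $\sigma\le\sigma_c$. As $\lambda\to1$,*
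$$\alpha^2\sigma_c^2-1\sim\sqrt{6(1-\lambda)} .$$
*For sine, $\sigma_c^2=q_c+\lambda^{-2}$, where $q_c\coth q_c=\lambda^{-2}$.*

The proof is in Appendix A.8. For sine with $\lambda=0.9$, the first bifurcation is at $\sigma^2=1$ and the Lipschitz bound reaches $\sigma^2\approx1.23$. Oversmoothing in fact lasts until $\sigma_c^2\approx2.09$.

### 5.3 Finite Width

Let $\widehat{\mathcal E}_\ell=\operatorname{tr}\big(\Pi(I-A)X^{(\ell)}X^{(\ell)\top}\big)/d$.

**Corollary 5.3 (Exponential depth).** *In the setting of Theorem 3.1, suppose the layers are independent and $q>0$. For each $\epsilon>0$ there are $\ell_0$ and $c>0$ with the following property. For large $d$, with probability at least $1-e^{-cd}$, all depths $\ell_0\le\ell\le e^{cd}$ satisfy $\widehat{\mathcal E}_\ell\le\epsilon$ if $\mu\le0$, and $\widehat{\mathcal E}_\ell\ge\delta$ if $\mu>0$.*

The proof is in Appendix A.6.

## 6 Conclusion

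For wide GNNs with admissible activations and mean aggregation, the number $\lambda^2\chi$ decides oversmoothing. The first bifurcation keeps the signal alive, and the second separates the nodes.

Our results have limits. They concern Gram matrices at random initialization and use global information about $\phi$. They therefore do not contain the local statement of Turan et al. for one fixed weight matrix and an arbitrary odd $C^3$ activation. For shared weights, the width tends to infinity before the depth. Far above the threshold we prove that the energy persists, but convergence to a unique equilibrium remains open.

## Appendix A: Proofs

Sections A.1–A.3 construct the potential. Sections A.4–A.5 control orbits far from and close to $K^\star$. Sections A.6–A.8 deduce the main results.

Between matrices, $\ge$ and $>$ are entrywise and $\succeq$ is the positive semidefinite order. We measure covariance matrices by their largest absolute entry. A *complete orbit* is an orbit of $F$ indexed by $\mathbb Z$.

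### A.1 The Two-Node Kernel

The entry $\Gamma(K)_{ij}$ depends only on $(a,b,k)=(K_{ii},K_{jj},K_{ij})$. Write it as $\Gamma(a,b,k)$. Then $G(t)=\Gamma(t,t,t)$. Gaussian integration by parts gives $\partial_k\Gamma=\sigma^2\mathbb E\phi'(h_i)\phi'(h_j)$, so $\chi=\partial_k\Gamma(q,q,q)$.

For sine, $\Gamma=\beta+\sigma^2e^{-(a+b)/2}\sinh k$. For a mixture, we integrate
$$\mathbb Ee^{-(sh_i^2+s'h_j^2)/2}=\big((1+sa)(1+s'b)-ss'k^2\big)^{-1/2}$$
in $k$ from $0$, and obtain
$$\Gamma(a,b,k)=\beta+\sigma^2\iint\arcsin\frac{k}{\sqrt{(a+1/s)(b+1/s')}}\;\frac{\nu(ds)\nu(ds')}{\sqrt{ss'}} .$$
In both cases
$$\Gamma(a,b,k)=\beta+\sigma^2\sum_{n\text{ odd}}m_n(a)m_n(b)\,k^n,\tag{2}$$
where each $m_n$ is positive, decreasing and log-convex, and $m_1(0)=\alpha$. Indeed, $m_n(a)$ is a positive multiple of $e^{-a/2}$ or of $\int s^{-1/2}(a+1/s)^{-n/2}\nu(ds)$.

The function $G$ is increasing and strictly concave. For sine it equals $\beta+\sigma^2(1-e^{-2t})/2$. For a mixture, each arcsine at $a=b=k=t$ has the form
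$$y(t)=\arctan\big(t/\sqrt{c_0+c_1t}\big),\qquad c_0,c_1>0,\tag{3}$$
which is a composition of increasing, strictly concave functions.

Also $G'(0)=\alpha^2\sigma^2$, and $G(t)/t\to0$ because $\phi(z)/z\to0$ at infinity. Hence $q>0$ exactly when $\beta>0$ or $\alpha\sigma>1$, and then $0<G'(q)<1$. In all cases, the iterates of $G$ from any $t>0$ tend to $q$.

For $k\ge0$ and $t=(a+b)/2$, log-convexity and concavity give
$$\Gamma(a,b,k)\ge\Gamma(t,t,k),\qquad \tfrac12\big(G(a)+G(b)\big)\le G(t).\tag{4}$$

### A.2 The Key Inequality

**Lemma A.1.** *If $q>0$, there is $c>0$ such that, for all $0<k\le t\le q$,*
$$\Delta(t,k):=q\log\frac{\Gamma(t,t,k)}{k}+\chi(t-k)+k-G(t)\ \ge\ c\,(q-k)^2 .$$

*Proof.* **Step 1 (Reduction to elementary kernels).** For a positive function $\psi(t,k)$, set
$$\Phi_\psi=\log\frac{q\,\psi(t,k)}{k\,\psi(q,q)}+\frac{\partial_k\psi(q,q)}{\psi(q,q)}(t-k)+\frac kq-\frac{\psi(t,t)}{\psi(q,q)} .$$
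By A.1, $\Gamma(t,t,k)=\int\psi(t,k)\,\mathsf m(d\psi)$ is a positive mixture of constant, sine and arcsine kernels. Since $G(q)=q$, the measure $\mathbb P(d\psi)=\psi(q,q)\,\mathsf m(d\psi)/q$ is a probability measure.

The last three terms of $\Phi_\psi$ average exactly to the corresponding terms of $\Delta/q$. Jensen's inequality for the logarithm then gives
$$\Delta/q\ge\int\Phi_\psi\,\mathbb P(d\psi).$$
It therefore suffices to show $\Phi_\psi\ge c_\psi(q-k)^2$, with $c_\psi>0$, for each elementary kernel.

**Step 2 (Constant kernel).** Here $\Phi_\psi=S(k/q)\ge(1-k/q)^2/2$.

**Step 3 (Sine kernel).** Let $\psi=e^{-t}\sinh k$ and $\Lambda(x)=\log(\sinh x/x)$. Substitution gives
$$\Phi_\psi=\big[\Lambda(k)-\Lambda(q)-\Lambda'(q)(k-q)\big]+\frac{e^{2(q-t)}-1-2(q-t)}{e^{2q}-1}.$$
The last term is nonnegative. The function $\Lambda''(x)=x^{-2}-\sinh^{-2}x$ is positive and tends to $1/3$ at zero. So the bracket is at least $c_\psi(q-k)^2$.

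**Step 4 (Arcsine kernel).** Let $\psi=\arcsin(k/p(t))$, with $p(t)^2=(t+1/s)(t+1/s')$, and let $y(t)=\psi(t,t)$ as in (3). Define
$$f(y)=\frac{\tan y-y}{y^2},\qquad R(x)=\frac{x}{\arcsin x}.$$
The Taylor coefficients of $\tan$ are nonnegative, so $f'\ge1/3$ on $(0,\pi/2)$. Since $R'(x)=-f(\arcsin x)$, we get $R''\le-1/3$. Put
$$x=\sin y(t),\quad\rho=\frac kt,\quad\tau=\frac tq,\quad Y=\frac{y(t)}{y(q)},\quad\xi=\frac\tau Y,\quad Q=\frac{R(\rho x)}{R(x)} .$$
As $y$ is increasing and concave with $y(0)=0$, we have $Y\le1$ and $\xi\le1$.

The argument of the logarithm in $\Phi_\psi$ is $1/(\xi Q)$. Moreover $q\,\partial_k\psi(q,q)/\psi(q,q)=1+y(q)f(y(q))$ and $\tau y(q)=\xi y(t)$. Hence
$$\Phi_\psi=-\log(\xi Q)+\xi Y-Y+\xi(1-\rho)\,y(t)\,f(y(q)).$$
Taylor's formula for $R$ at $x$, divided by $R(x)=x/y(t)\le1$, gives
$$Q-1\le(1-\rho)\,y(t)f(y(t))-\tfrac16x^2(1-\rho)^2 .$$
Now use $f(y(q))\ge f(y(t))$ and $x(1-\rho)=(t-k)/p(t)$. We find
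$$\Phi_\psi\ge S(\xi Q)+(1-\xi)(1-Y)+\frac{\xi\,(t-k)^2}{6\,p(q)^2}.$$

The functions $\xi$, $(1-\xi)/(q-t)$ and $(1-Y)/(q-t)$ extend to positive continuous functions of $t\in[0,q]$. At the endpoints this follows from $0<y'(q)<y(q)/q<y'(0)<\infty$. Thus $\Phi_\psi$ dominates a positive multiple of $(q-t)^2+(t-k)^2\ge(q-k)^2/2$. ∎

### A.3 Proof of Proposition 3.2

Write $\Gamma=\Gamma(K)$. The Markov kernel $A\otimes A$ preserves $\pi\otimes\pi$, and $S$ is convex. Hence $\langle S(F(K)_{ij}/q)\rangle\le\langle S(\Gamma_{ij}/q)\rangle$.

With $t=(K_{ii}+K_{jj})/2$ and $k=K_{ij}$, we have $0<k\le t\le q$. By (4),
$$\begin{aligned}
\mathcal L(F(K))-\big[\chi V(F(K))-V(\Gamma)\big]
&\le V(\Gamma)+q\langle S(\Gamma_{ij}/q)\rangle\\
&=\big\langle\tfrac12(\Gamma_{ii}+\Gamma_{jj})-q-q\log(\Gamma_{ij}/q)\big\rangle\\
&\le\big\langle G(t)-q-q\log(\Gamma(t,t,k)/q)\big\rangle\\
&=\mathcal L(K)-\langle\Delta(t,k)\rangle .
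\end{aligned}$$
Lemma A.1 finishes the proof. ∎

### A.4 Ranges, Positivity and the Attractor

This subsection applies to both normalizations. Call $K\succeq0$ *proper* if $h_i\ne-h_j$ as random variables for all $i,j$, where $h\sim\mathcal N(0,K)$. Entrywise positive covariances are proper. Let $\mathcal V(K)$ be the space of vectors $x$ with $x_i=x_j$ whenever $h_i=h_j$. It contains $\mathbf 1$ and $\operatorname{ran}K$, and it depends only on $\operatorname{ran}K$.

**Lemma A.2.** *If $K$ is proper, then $\operatorname{ran}\Gamma(K)=\mathcal V(K)$, $\operatorname{ran}F(K)=A\mathcal V(K)$, and $F(K)$ is proper. For generic input, $\operatorname{ran}K_\ell=\operatorname{ran}A$ for all $\ell\ge2$.*

*Proof.* Write $h_i=w_i^\top\mathbf z$ with $\mathbf z$ standard Gaussian, and keep one copy of each distinct $w_i$. These vectors are nonzero and distinct up to sign.

An almost sure relation $\sum c_i\phi(w_i^\top\mathbf z)=0$ holds everywhere, by continuity. Restrict it to a line $\mathbb Re$ for which the numbers $a_i=w_i^\top e$ have distinct nonzero squares. Every odd Taylor coefficient of an admissible $\phi$ is nonzero, so $\sum c_ia_i^n=0$ for all odd $n$. The Vandermonde determinant gives $c=0$.

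Thus $\operatorname{ran}C(K)=\mathcal V(K)$, and both range formulas follow. Since $\operatorname{ran}F(K)$ contains $A\mathbf 1>0$, the matrix $F(K)$ is proper. For generic input, $K_1$ is proper and $\mathcal V(K_1)\supseteq\operatorname{ran}A$. The last claim follows by induction from $\operatorname{ran}A^2=\operatorname{ran}A$. ∎

Let $M(K)=\max_iK_{ii}$ for mean aggregation, and $M(K)=\operatorname{tr}K/N$ for symmetric normalization. Stochasticity of $A$ in the first case, and $\|A\|_{\rm op}=1$ with concavity of $G$ in the second, give
$$M(F(K))\le G(M(K)).\tag{5}$$
So every orbit is bounded and satisfies $\limsup M(K_\ell)\le q$. Fix $n_0$ with $A^{n_0}>0$.

**Lemma A.3.** *For generic input, $K_\ell>0$ entrywise for all large $\ell$.*

*Proof.* **Step 1 (A comparison sequence).** By Lemma A.2, $K_2\succeq zz^\top$ for a small positive multiple $z$ of $A\mathbf 1$. Define
$$P_2=K_2-zz^\top,\qquad P_{\ell+1}=A\big[\Gamma(K_{\ell,ii},K_{\ell,jj},P_{\ell,ij})\big]_{ij}A^\top .$$
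By (2) and the Schur product theorem, $0\preceq P_\ell\preceq K_\ell$ for all $\ell\ge2$.

Say that $\theta\in[0,1]$ is *valid* at time $\ell$ if $K_\ell\ge P_\ell$ and $K_\ell\ge\theta P_\ell$. Since $z>0$, some $\theta<1$ is valid at time $2$.

**Step 2 (Validity propagates).** If $k\ge p$ and $k\ge\theta p$, then $k^n\ge\theta p^n$ for odd $n$. For $p\ge0$ this follows from $k^n\ge p^n$. For $p<0$ it follows from $k^n\ge\theta^np^n\ge\theta p^n$.

Let $T$ bound the diagonal entries of the orbit, and put $m=\sigma^2m_1(T)^2$. For valid $\theta$, (2) gives
$$K_{\ell+1}-\theta P_{\ell+1}\ge mA(K_\ell-\theta P_\ell)A^\top\ge0 .$$
This also applies to $\theta=1$, so validity persists. After $n_0$ steps, with $c_1=m^{n_0}\min_{ij}(A^{n_0})_{ij}^2$,
$$(K_{\ell+n_0}-\theta P_{\ell+n_0})_{ij}\ge c_1\operatorname{tr}(K_\ell-\theta P_\ell)\ge c_1(1-\theta)\operatorname{tr}K_\ell .\tag{6}$$

**Step 3 (Validity improves).** We have $|P_{\ell+n_0,ij}|\le\operatorname{tr}K_{\ell+n_0}\le c_2\operatorname{tr}K_\ell$, with $c_2$ independent of $\ell$. For $\beta=0$ this follows from $|\phi(z)|\le\alpha|z|$. For $\beta>0$, the traces are bounded above and at least $N\beta$.

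By (6), $\max\{0,\theta-(c_1/c_2)(1-\theta)\}$ is valid at time $\ell+n_0$. So $1-\theta$ grows geometrically until $\theta=0$. Proper matrices are nonzero, so (6) then gives strict positivity. ∎

**Lemma A.4.** *Let $q>0$. There is $\varepsilon_0>0$, which can be chosen locally uniformly in $\sigma$, with the following property. Let*
$$\mathcal B=\{K\succeq0:\ \min\nolimits_{ij} K_{ij}\ge\varepsilon_0,\ M(K)\le q\},$$
*and let $\mathcal A$ be the union of the complete orbits contained in $\mathcal B$. Then $\mathcal A$ is compact and uniformly attracts every compact set of entrywise positive covariances. In particular, it attracts every generic orbit.*

*Proof.* The map $F$ preserves positivity, and by (5) we may assume $M\le q+1$. Take $m$ and $c_1$ as above for this bounded region. If $\beta>0$, every entry is at least $\beta$ after one step.

If $\beta=0$, then $\alpha\sigma>1$. Let $r>0$ satisfy $r^\top A=r^\top$ and $\sum r_i=1$, and put $J(K)=r^\top Kr$. For positive $K$, (2) gives
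$$J(F(K))\ge\sigma^2m_1(\max\nolimits_iK_{ii})^2J(K),\qquad \max\nolimits_iK_{ii}\le J(K)/\min\nolimits_i r_i^2 .$$
Hence there are $\vartheta>1$ and $\eta>0$ with $J(F(K))\ge\min\{\vartheta J(K),m\eta\}$. So eventually $J\ge m\eta$, uniformly on compact sets. Every entry of $F^{n_0}(K)$ is at least $c_1\operatorname{tr}K\ge c_1J(K)$, and we take $\varepsilon_0=c_1m\eta$. All these constants are locally uniform in $\sigma$.

Together with (5), this places the $\omega$-limit set $\Omega$ of the given compact set inside $\mathcal B$. Since $F(\Omega)=\Omega$, we have $\Omega\subseteq\mathcal A$. Finally, $\mathcal A$ is compact because limits of complete orbits in $\mathcal B$ are complete orbits in $\mathcal B$. ∎

### A.5 Growth Near the Homogeneous State

We return to mean aggregation, with $q>0$. Linear instability would still allow an orbit to approach $K^\star$ along its stable manifold. The next lemma excludes this when the range contains an unstable mode.

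**Lemma A.5.** *Let $\lambda_v^2\in(0,1)$ be an eigenvalue of $A^2$, and let $0<\theta<\lambda_v^2\chi$. There is $\varepsilon>0$ with the following property. If an orbit stays within $\varepsilon$ of $K^\star$ for $\ell\ge0$, and $\operatorname{ran}K_0$ contains an eigenvector $v$ of $A^2$ for $\lambda_v^2$, then $V(K_\ell)\ge c\,\theta^\ell$ for some $c>0$.*

*Proof.* **Step 1 (A matrix lower bound).** For $K$ near $K^\star$, put
$$\bar h=\pi^\top h,\qquad R_K=I-\frac{K\pi\pi^\top}{\pi^\top K\pi},\qquad y=R_Kh,\qquad\Sigma(K)=R_KKR_K^\top .$$
The vector $y$ is the residual of $h$ after regression on $\bar h$. It is therefore independent of $\bar h$, and
$$V(K)=\sum\nolimits_i\pi_i\mathbb E(h_i-\bar h)^2\ge\operatorname{tr}(\Pi\,\Sigma(K)).$$

Let $\omega=\mathbb E\phi'(\bar h)^2$ and $D_K=\operatorname{diag}\big(\mathbb E[\phi'(h_i)\phi'(\bar h)]/\omega\big)$. Gaussian integration by parts and independence give
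$$\mathbb E[\phi(h)\,\phi'(\bar h)y^\top]=\omega D_K\Sigma(K),\qquad\mathbb E[\phi'(\bar h)^2yy^\top]=\omega\Sigma(K).$$
So $\phi(h)-\phi'(\bar h)D_Ky$ is orthogonal to $\phi'(\bar h)y$, and $C(K)\succeq\omega D_K\Sigma(K)D_K$. Consequently
$$\Sigma(F(K))\succeq T_K\Sigma(K)T_K^\top,\qquad T_K=\sigma\sqrt\omega\,R_{F(K)}AD_K .$$
As $K\to K^\star$, the matrix $T_K$ tends to $T^\star=\sqrt\chi\,(I-\mathbf 1\pi^\top)A$, which is self-adjoint on $L^2(\pi)$.

**Step 2 (An invariant cone).** Since $\pi^\top v=0$, we have $R_{K_0}v=v$, so $\Sigma(K_0)\succeq c'vv^\top$ for some $c'>0$. Step 1 yields
$$V(K_\ell)\ge c'\,\|T_{K_{\ell-1}}\cdots T_{K_0}v\|_\pi^2 .$$
Split vectors orthogonally as $e=e_++e_-$, where $e_+$ lies in the eigenspaces of $T^\star$ with eigenvalue modulus at least $r_+=\sqrt{\chi\lambda_v^2}$. On the complement, $T^\star$ has norm $r_-<r_+$.

If $\|T-T^\star\|_\pi\le\eta$ and $\|e_-\|_\pi\le\|e_+\|_\pi$, then
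$$\|(Te)_+\|_\pi\ge(r_+-2\eta)\|e_+\|_\pi,\qquad\|(Te)_-\|_\pi\le(r_-+2\eta)\|e_+\|_\pi .$$
For small $\eta$, this cone is invariant and $(r_+-2\eta)^2\ge\theta$. The cone contains $v$, which proves the lemma. ∎

### A.6 Proof of Theorem 3.1 and Corollary 5.3

If $q=0$, then $\chi=\alpha^2\sigma^2\le1$, and (5) gives part 1. From now on $q>0$.

**Step 1 (Dissipative complete orbits are constant).** Suppose a complete orbit in $\mathcal B$ satisfies
$$\chi V(K_{\ell+1})\le V(\Gamma(K_\ell))\qquad\text{for all }\ell\in\mathbb Z.\tag{7}$$
Since $\mathcal L$ is bounded on $\mathcal B$, Proposition 3.2 gives $\sum_{\ell\in\mathbb Z}\langle(q-K_{\ell,ij})^2\rangle<\infty$. Hence $K_\ell\to K^\star$ and $\mathcal L(K_\ell)\to0$ as $\ell\to-\infty$. But $\mathcal L(K_\ell)$ is nonnegative and nonincreasing. It therefore vanishes identically, and $K_\ell\equiv K^\star$.

**Step 2 (Oversmoothing).** If $\mu\le0$, then (1) implies (7). So $\mathcal A=\{K^\star\}$, and generic orbits converge to $K^\star$.

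By (4) and convexity of $\Gamma(t,t,\cdot)$ on $[0,t]$,
$$V(\Gamma(K))\le\big\langle\partial_k\Gamma(t,t,t)\,(t-k)\big\rangle=(\chi+o(1))V(K)\qquad(K\to K^\star).$$
Thus $\limsup V(K_\ell)^{1/\ell}\le\lambda^2\chi$. Lemmas A.2 and A.5, applied from a late time, give the matching lower bound. Part 2 follows from (1).

**Step 3 (No complete orbit falls into $K^\star$).** Now let $\mu>0$. Choose $\varepsilon$ so that Lemma A.5 applies, with some $\theta>1$, to every eigenvalue of $A^2$ in $(1/\chi,1)$. We claim that *a complete orbit in $\mathcal B$ that eventually stays within $\varepsilon$ of $K^\star$ is identically $K^\star$.*

Let $U_\ell=\operatorname{ran}K_\ell\subseteq\operatorname{ran}A$. By Lemma A.2,
$$U_{\ell+1}=A\mathcal V(K_\ell)\supseteq AU_\ell .$$
There are finitely many spaces $\mathcal V(K)$, one for each partition of the nodes. So $(U_\ell)_{\ell\in\mathbb Z}$ is a two-sided orbit of a map on a finite set, and is periodic, say with period $j$.

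As $A$ is injective on its range, $\dim U_\ell$ is nondecreasing, hence constant. Therefore $U_{\ell+1}=AU_\ell$ and $A^{2j}U_\ell=U_\ell$. The matrices $A^{2j}$ and $A^2$ have the same eigenspaces, so $U_\ell$ is spanned by eigenvectors of $A^2$.

None of their eigenvalues lies in $(1/\chi,1)$. Otherwise periodicity and Lemma A.5 would force $V(K_\ell)\to\infty$.

Since $A\mathcal V(K_\ell)=AU_\ell$, we have $\operatorname{ran}\Gamma(K_\ell)\subseteq U_\ell+\ker A$. This space is spanned by $\mathbf 1$ and eigenvectors of $A^2$ with eigenvalue at most $1/\chi$. On it, $\chi\operatorname{Var}_\pi(Ax)\le\operatorname{Var}_\pi(x)$. This gives (7), and Step 1 proves the claim.

In particular, $V>0$ on $\mathcal A\setminus\{K^\star\}$. Indeed, $V(K)=0$ means $K=t\mathbf 1\mathbf 1^\top$, and the orbit of such a point of $\mathcal A$ tends to $K^\star$.

**Step 4 (Perturbed orbits stay near $\mathcal A$).** This step holds for either sign of $\mu$. An *$\eta$-orbit* is a sequence of covariances with $\|\widehat K_{\ell+1}-F(\widehat K_\ell)\|\le\eta$. Fix a generic input and $0<\delta'<\varepsilon_0$. We show that, for small $\eta$, every $\eta$-orbit starting within $\eta$ of $K_1$ lies in the closed $\delta'$-neighborhood $\mathcal N$ of $\mathcal A$ from a fixed time on.

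By Lemma A.4 there is $L$ such that $F^\ell(\mathcal N)$ is within $\delta'/2$ of $\mathcal A$ for all $\ell\ge L$. For small $\eta$, the $\eta$-orbit follows the true orbit into $\mathcal N$. From any point of $\mathcal N$, it follows a true orbit to within $\delta'/2$ for $2L$ steps. So membership in $\mathcal N$ at time $\ell$ implies membership throughout $[\ell+L,\ell+2L]$. Iterating proves the assertion.

**Step 5 (Persistence).** Let $\mu>0$. There is $\delta_1\in(0,\varepsilon)$ such that no $\delta_1$-orbit, while staying within $\delta_1$ of $\mathcal A$, passes from distance greater than $\varepsilon$ from $K^\star$ to distance at most $\delta_1$.

To see this, suppose such passages exist with $\delta_1\to0$. Start each at its last point outside the $\varepsilon$-ball, and extend it by the constant $K^\star$. A subsequence converges to a true orbit with $K_0\in\mathcal A$, $\|K_0-K^\star\|\ge\varepsilon$, and $\|K_\ell-K^\star\|\le\varepsilon$ for $\ell\ge1$. This contradicts Step 3.

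By compactness and Step 3, we can choose $\delta'<\min(\delta_1,\varepsilon_0)$ and $\delta_2>0$ so that $V\ge\delta_2$ at all points within $\delta'$ of $\mathcal A$ and at least $\delta_1$ from $K^\star$. These constants do not depend on the input.

By Lemmas A.2 and A.5, a generic orbit lies outside the closed $\varepsilon$-ball at arbitrarily late times. Fix one such time after the time given by Step 4. For small $\eta$, every $\eta$-orbit starting within $\eta$ of $K_1$ is also outside the ball at that time. It therefore satisfies $V\ge\delta_2$ forever after. Applying this to the true orbit, (1) gives part 3 with $\delta=(1-\lambda)\delta_2/\sigma^2$.

**Step 6 (Finite width).** Let $\widehat C_\ell=X^{(\ell)}X^{(\ell)\top}/d$ and $\widehat K_{\ell+1}=A(\beta\mathbf 1\mathbf 1^\top+\sigma^2\widehat C_\ell)A^\top$. With independent layers, the columns of $H^{(\ell)}$ are conditionally i.i.d. $\mathcal N(0,\widehat K_\ell)$.

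While $\widehat K_\ell$ is bounded, the products $\phi(h_i)\phi(h_j)$ are uniformly subexponential. For fixed $\eta'>0$, Bernstein's inequality bounds the conditional probability of $\|\widehat C_\ell-C(\widehat K_\ell)\|>\eta'$ by $2N^2e^{-c'd}$. The same bound applies to $\widehat C_0-ZZ^\top$.

Take $\eta'$ small. Until the first such failure, $(\widehat K_\ell)$ is an $\eta$-orbit, and it is bounded by Step 4. With $c=c'/3$ and $d$ large, a union bound shows that no failure occurs up to depth $e^{cd}$, with probability at least $1-e^{-cd}$.

If $\mu\le0$, Steps 2 and 4 keep $\widehat C_\ell$ arbitrarily close to $C(K^\star)$, which has zero energy. If $\mu>0$, Step 5 gives $\widehat{\mathcal E}_\ell\ge(1-\lambda)\sigma^{-2}V(\widehat K_{\ell+1})\ge\delta$. ∎

### A.7 Proof of Theorems 4.1 and 5.1

**Step 1 (A common reduction).** Every derivative of $C(K)$ is a Gaussian expectation of derivatives of $\phi(h_i)\phi(h_j)$. It is therefore continuous up to the boundary of the positive semidefinite cone. By Whitney's extension theorem, $C$ extends smoothly to all symmetric matrices.

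Suppose $K^0(\sigma)$ is a smooth branch of fixed points, and a linear functional $\mathsf a$ satisfies
$$\mathsf a\circ DF(K^0)=(1+\tilde\mu(\sigma))\,\mathsf a,\qquad\tilde\mu(\sigma_0)=0 .$$
Suppose also that at $\sigma_0$ the eigenvalue $1$ is algebraically simple, with eigenvector $\Xi$ normalized by $\mathsf a(\Xi)=1$, and that all other eigenvalues lie in the open unit disc.

The center manifold theorem for maps (Iooss, 1979; Carr, 1981) then provides a $C^3$ family of locally invariant curves
$$K=K^0+x\Xi+O(x^2+|x||\sigma-\sigma_0|),\qquad x=\mathsf a(K-K^0).$$
The curve contains every complete orbit that stays in a fixed neighborhood of $K^0(\sigma_0)$. It attracts exponentially every forward orbit that stays there. On the curve,
$$x\mapsto(1+\tilde\mu)x-gx^2+O(|x|^3+x^2|\sigma-\sigma_0|),\qquad g=-\tfrac12\,\mathsf a\big(D^2F[\Xi,\Xi]\big)\Big|_{\sigma_0}.\tag{8}$$

If $g>0$, $\tilde\mu>0$ and $\sigma$ is near $\sigma_0$, the curve has exactly one other fixed point $K^\dagger$, at $x=(1+o(1))\tilde\mu/g$. Its multiplier along the curve is $1-\tilde\mu+o(\tilde\mu)$, so it is exponentially stable.

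The map (8) is increasing. Hence the smallest and largest points of a compact set $\Omega=F(\Omega)$ on the curve are fixed. It follows that *an $\omega$-limit set that lies in the neighborhood and avoids $K^0$ equals $\{K^\dagger\}$.*

**Step 2 (Spectrum at the second bifurcation).** Take $K^0=K^\star$, which is smooth in $\sigma$ because $\zeta:=G'(q)<1$. Take $\mathsf a(K)=v^\top\Pi K\Pi v$. For symmetric $H$,
$$D\Gamma(K^\star)[H]_{ij}=\chi H_{ij}+\tfrac12(\zeta-\chi)(H_{ii}+H_{jj}).\tag{9}$$
Thus $\mathsf a\circ DF=\lambda^2\chi\,\mathsf a$.

The space $\mathcal W=\{\mathbf 1w^\top+w\mathbf 1^\top\}$ is invariant, and $DF$ acts on it by $w\mapsto\zeta Aw$. On the quotient by $\mathcal W$, the eigenvalues are $\chi\lambda_i\lambda_j$, over unordered pairs of eigenvalues of $A$ other than $1$. So Step 1 applies with $\tilde\mu=\mu$ and
$$\Xi=vv^\top+\mathbf 1w^\top+w\mathbf 1^\top,\qquad w=\tfrac12(\zeta-\chi)(I-\zeta A)^{-1}Av^{\odot2}.$$

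**Step 3 (The potential forces $g>0$).** At $\sigma_0$, take a generic input so small that $M(K_1)\le q$. This is possible because $q>\beta$. The orbit is eventually positive, satisfies $M\le q$, and tends to $K^\star$.

Along it, $\mathcal L(K_\ell)=O(\langle q-K_{\ell,ij}\rangle)$. Proposition 3.2 therefore gives $\mathcal L(K_{\ell+1})\le\mathcal L(K_\ell)-c'\mathcal L(K_\ell)^2$ for large $\ell$. Hence
$$0\le x_\ell:=\mathsf a(K_\ell)\le V(K_\ell)\le\mathcal L(K_\ell)/\chi=O(1/\ell).$$

The distance from $K_\ell$ to the center curve is $O(r^\ell)$ for some $r<1$. Thus $V(K_\ell)=O(x_\ell+r^\ell)$ and
$$x_{\ell+1}=x_\ell-gx_\ell^2+O(x_\ell^3+r^\ell).$$
Lemma A.5 with $r^{1/3}<\theta<1$ gives $x_\ell\ge c''\theta^\ell$ for large $\ell$, so $r^\ell=O(x_\ell^3)$. It follows that $1/x_{\ell+1}-1/x_\ell\to g$, and therefore $1/(\ell x_\ell)\to g$. Since $x_\ell=O(1/\ell)$, we conclude that $g>0$.

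**Step 4 (From local to global).** The constant $\varepsilon_0$ is locally uniform in $\sigma$. So, as $\sigma\to\sigma_0$, limits of complete orbits in $\mathcal A_\sigma$ lie in $\mathcal A_{\sigma_0}=\{K^\star\}$. For $\sigma$ near $\sigma_0$, the whole attractor is therefore inside the neighborhood of Step 1.

When $\mu>0$, the $\omega$-limit set of a generic orbit avoids $K^\star$, by Theorem 3.1. Hence it equals $\{K^\dagger\}$, where $K^\dagger=K^\star+(\mu/g)\Xi+o(\mu)$.

Both centering and the functional $\operatorname{tr}(\Pi(I-A)\,\cdot\,)$ annihilate $\mathcal W$. By (9), $D\Gamma[\Xi]\in\chi vv^\top+\mathcal W$, and $\chi=\lambda^{-2}$ at $\sigma_0$. This gives parts 2 and 3, and proves Theorem 4.1.

**Step 5 (Symmetric normalization: classification).** If $\mu_1\le0$, then (5) gives $K_\ell\to0$. Regular graphs are covered by Theorem 3.1.

If the graph is irregular and $\mu_1>0$, then $\mathbf 1\notin\ker(I-A)$, while $\mathbf 1\in\operatorname{ran}C(K)$ for every $K\in\mathcal B$ by Lemma A.2. So the energy has a positive minimum on $\mathcal B$. Lemma A.4 then gives part 1 of Theorem 5.1.

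**Step 6 (Symmetric normalization: the branch).** Apply Step 1 with $K^0=0$, $\sigma_0=1/\alpha$, $\mathsf a(K)=u^\top Ku$ and $\Xi=uu^\top$. The expansion
$$C(K)_{ij}=\alpha^2K_{ij}-\tfrac12\alpha\gamma(K_{ii}+K_{jj})K_{ij}+O(\|K\|^3)$$
gives $DF(0)[H]=\alpha^2\sigma^2AHA$. So the spectral hypotheses hold, with $\tilde\mu=\mu_1$ and $g=\gamma\kappa/\alpha$. The set $\mathcal B$ avoids $0$, and it shrinks to $0$ as $\mu_1\downarrow0$ because $q\to0$. This proves part 2.

**Step 7 (Cubic energy).** Let $h\sim\mathcal N(0,K^\dagger)$ and $P_\perp=I-uu^\top$, and use $L^2$ norms of random vectors. The fixed-point equation gives $\|P_\perp h\|\le\sigma\lambda\|P_\perp\phi(h)\|$. Also $\|\phi(h)-\alpha h\|=O(\mu_1^{3/2})$. Since $\alpha\sigma\lambda\to\lambda<1$, we get $\|P_\perp\phi(h)\|^2=O(\mu_1^3)$. This bounds the energy from above.

For the lower bound, each term of (2) is positive semidefinite. The cubic term of $C(K^\dagger)$ is
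$$c\,\mu_1^3\,u^{\odot3}(u^{\odot3})^\top+o(\mu_1^3),\qquad c>0 .$$
On an irregular graph, $u^{\odot3}$ is not parallel to $u$, so this term has energy of order $\mu_1^3$. On a regular graph, uniqueness gives $K^\dagger=q\mathbf 1\mathbf 1^\top$, whose energy is zero. ∎

### A.8 Proof of Corollary 5.2

Let $h\sim\mathcal N(0,q)$. For $\beta=0$, strict concavity of $G$ shows that $\sigma^2=q/\mathbb E\phi(h)^2$ increases from $1/\alpha^2$ to $\infty$ with $q$. Also
$$\chi=q\,\mathbb E\phi'(h)^2/\mathbb E\phi(h)^2 .$$
By Theorem 3.1, it suffices to show that $\chi$ increases strictly from $1$ to $\infty$.

For sine, $\chi=q\coth q$ and $\sigma^2=q+\chi$. For erf, $\chi=\tan y(q)/y(q)$, with $y$ as in (3).

For tanh, let $\Psi(z)=\int_0^z\phi'^2$. Integration by parts gives $q\,\mathbb E\phi'(h)^2=\mathbb E[h\Psi(h)]$. So $\chi$ is the mean of $z\Psi(z)/\phi(z)^2$ under the law proportional to $\phi(z)^2e^{-z^2/2q}\,dz$ on $(0,\infty)$. These laws have a strictly monotone likelihood ratio in $q$. They concentrate at $0$ as $q\to0$ and escape to infinity as $q\to\infty$. With $T=\tanh z$,
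$$\frac{z\Psi(z)}{\phi(z)^2}=\frac{\operatorname{artanh}T}{T}\Big(1-\frac{T^2}3\Big)=1+\sum_{n\ge2}\frac{4(n-1)}{3(4n^2-1)}T^{2n}.$$
This function increases strictly from $1$ to $\infty$, and hence so does $\chi$.

Finally, Taylor expansion gives
$$\alpha^2\sigma^2-1=\frac{\gamma}{\alpha}q+O(q^2),\qquad \chi-1=\frac{\gamma^2}{3\alpha^2}q^2+O(q^3).$$
Setting $\chi=\lambda^{-2}$ yields $\alpha^2\sigma_c^2-1\sim\sqrt{6(1-\lambda)}$. ∎
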